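# Hearing ellipticity in simplicial depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a center of symmetry of a distribution $P$ on $\mathbb R^d$, the sample simplicial depth (SD) is a degenerate U-statistic. In the plane, its limit law is the same for all absolutely continuous symmetric $P$. We ask how much of this survives for $d\ge3$. For $X\sim P$ with a Lebesgue density and any point $x$, we prove that the sample SD at $x$ has the same limit law as at the center of a normal distribution if and only if the direction of $X-x$ is angular central Gaussian. No symmetry, smoothness or moment condition is assumed.

The proof rests on a Weyl law for the weights of the degenerate limit, valid for all absolutely continuous, angularly symmetric $P$. Its constant governs the upper end of the limit law, and for $d\geq 3$ it is maximized exactly by elliptical directions. For the same class of distributions we bound the opposite tail, which gives an asymptotically valid distribution-free test of angular symmetry about a given point.

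## 1. Introduction: Simplicial depth and its degenerate limit

Depth functions carry signs and ranks over to multivariate data. One attraction of univariate sign and rank statistics is that their null distributions can be tabulated once and for all. We study how far this is true of the simplicial depth of Liu (1990),
$$SD(x;P)=\mathsf P\big(x\in\operatorname{conv}\{X_1,\dots,X_{d+1}\}\big),$$
where $X_1,X_2,\dots$ are independent with distribution $P$. Throughout, $P$ has a Lebesgue density on $\mathbb R^d$. The sample version $SD_n(x)$ is the proportion of the $\binom n{d+1}$ simplices with vertices in $X_1,\dots,X_n$ that contain $x$. We put
$$R_n=n\big(SD_n(x)-SD(x;P)\big).$$

Let $h_1$ and $h_2$ be the conditional probabilities of the event defining $SD(x;P)$, given one and two vertices. The theory of U-statistics (Serfling, 1980, Section 5.5) leaves two possibilities.

- If $\operatorname{Var}h_1(X_1)>0$, then $R_n/\sqrt n$ has a non-degenerate normal limit.
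- If $\operatorname{Var}h_1(X_1)=0$, then
$$R_n\xrightarrow{\mathcal D}\binom{d+1}2\sum_j\mu_j(Z_j^2-1).\tag{1}$$
Here the $Z_j$ are independent standard normal, and the $\mu_j$ are the eigenvalues of the kernel $h_2-SD(x;P)$.

The second case occurs when $P$ is *angularly symmetric* around $x$, that is, when the direction $U=(X-x)/\|X-x\|$ has the same law as $-U$ (Liu, 1990, Remark B). For $d=2$, the limit then does not depend on $P$. This underlies the tests of Oja and Nyblom (1989) and Killeen and Hettmansperger (2021); see also Malcherczyk et al. (2021). Nagy, Wendler and Jentsch (2026) emphasize this planar fact, and develop subsampling procedures that adapt to the two cases above.

For $d\ge3$, the obvious candidate for a universal limit is the one obtained at the center of a normal distribution. We call it the *reference law*. By affine invariance, it applies to all distributions with elliptical directions, the class over which the sign test of Randles (1989) is distribution-free. Our question is this:

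> *For which other distributions does the sample simplicial depth follow the reference law?*

We are not aware of earlier work on this question. The answer, given in Section 2, is that there are none with a density. Thus the limit law that carries no information about a symmetric $P$ in the plane detects elliptical directions exactly in every higher dimension.

The argument, set out in Section 3, follows the way in which one hears that a drum is round (Kac, 1966). A Weyl law extracts a geometric quantity from the spectrum, and an isoperimetric inequality identifies its maximizers. Here the inequality is the intersection inequality of Busemann (1953), in the form proved by Christ (2014). For smooth densities, we deduce the Weyl law from a theorem of Birman and Solomyak (1977). We pass to arbitrary densities by their approximation scheme, with a uniform estimate derived from the packing bound of Haussler (1995). Section 4 treats the consequences for testing. All proofs are in the Supplementary Material.

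**Notations.** We write $S$ for the unit sphere of $\mathbb R^d$ and $\omega$ for the uniform probability on $S$. For $v\in S$, $\omega_v$ is the uniform probability on $S\cap v^\perp$. Densities and norms $\|\cdot\|_p$ on $S$ refer to $\omega$, and $f$ is the density of $U$. The singular values of an operator $T$ are $s_1(T)\ge s_2(T)\ge\cdots$. We set
$$q=\frac{d-1}d,\qquad c_d=2^{-d}\binom{d+1}2 .$$

## 2. Characterizing the reference law

We say that $P$ has *elliptical directions* around $x$ if $U$ is distributed as $Z/\|Z\|$, where $Z\sim N(0,\Sigma)$ with $\Sigma$ positive definite. Equivalently, $f(y)$ is proportional to $\langle y,\Sigma^{-1}y\rangle^{-d/2}$, the angular central Gaussian density (Tyler, 1987). The distance $\|X-x\|$ may depend on $U$ in any way.

For odd $k\geq 1$, let
$$\beta_k=\frac{\Gamma(d/2)\,\Gamma(k/2)}{\pi\,\Gamma((k+d)/2)},\qquad m_k=\binom{k+d-1}{d-1}-\binom{k+d-3}{d-1}.$$
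With independent chi-squared variables, put
$$Q_0=\sum_{k\text{ odd}}\beta_k^2\,\chi^2_{m_k}.$$
For example, $Q_0=\frac14\chi^2_3+\frac1{64}\chi^2_7+\frac1{256}\chi^2_{11}+\cdots$ when $d=3$. Up to scale, $Q_0$ is the null limit of Ajne's test of uniformity on the sphere (Prentice, 1978).

**Theorem 1 (Characterization of the reference law).** *Let $d\ge3$, let $P$ have a Lebesgue density, and let $x\in\mathbb R^d$. The following are equivalent.*

1. *$P$ has elliptical directions around $x$.*
2. *For every $n\ge d+1$, $SD_n(x)$ has the same distribution as the sample depth of the origin under $N(0,I_d)$.*
3. *$R_n$ converges in distribution to $c_d(1-Q_0)$.*

The substance of the theorem is the implication from 3 to 1. Symmetry of $P$ is part of the conclusion.

## 3. The spectrum of the limit law

### 3.1. The limit at a center of symmetry

Let $U_1,\dots,U_{d-1}$ be independent copies of $U$. Let $V$ be the unit normal of their linear span, with a random sign. By the linear Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.1), $V$ has the even density
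$$g(v)=\mathrm{const}\int_{(S\cap v^\perp)^{d-1}}\nabla(u_1,\dots,u_{d-1})\prod_i f(u_i)\,d\omega_v(u_i),\tag{2}$$
where $\nabla$ is the volume of the parallelepiped spanned by its arguments. Define
$$p(y,z)=\mathsf P\big(\operatorname{sgn}\langle y,V\rangle\ne\operatorname{sgn}\langle z,V\rangle\big),\qquad K=1-2p .$$
The function $p$ is the population version of the interdirections of Randles (1989).

**Proposition 2 (The degenerate limit).** *Let $d\geq 2$, and let $P$ have a Lebesgue density and be angularly symmetric around $x$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $K$ on $L^2(f\,d\omega)$ are non-negative and sum to one, and*
$$R_n\xrightarrow{\mathcal D}c_d(1-Q_P),\qquad Q_P=\sum_j\lambda_jZ_j^2 .$$
*If $f=1$, then $Q_P$ is distributed as $Q_0$.*

### 3.2. A Weyl law and its extremal distributions

Let $\mathcal RF(v)=\int F\,d\omega_v$ be the Funk transform. For non-negative even functions $f,g\in L^1(\omega)$, put
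$$J(f,g)=\int_S g^q\,\mathcal R(f^q)\,d\omega .$$
We write $J_P$ for this quantity when $f$ and $g$ are the densities of $U$ and $V$. It is the mean of $(f(y)g(v))^q$ over uniformly chosen orthogonal pairs $(y,v)$.

**Theorem 3 (Weyl law).** *Let $d\ge3$, and let $P$ have a Lebesgue density and be angularly symmetric around $x$. Then $0<J_P<\infty$, and*
$$\lim_{j\to\infty}j\,\lambda_j^{\,q}=\kappa_dJ_P,\qquad \kappa_d=\frac{2^{d-1}}{(d-1)!}\left(\frac{\Gamma(d/2)}\pi\right)^{2q}.$$
*Moreover,*
$$\lim_{\varepsilon\downarrow0}\varepsilon^{d-1}\log\mathsf P(Q_P\le\varepsilon)=-\frac{q^{d-1}}{2d}\left(\frac{\pi\kappa_dJ_P}{\sin(\pi/d)}\right)^{d}.$$

So $J_P$ can be read off from the behavior of the limit law of $R_n$ near its upper endpoint $c_d$.

**Theorem 4 (Extremality of elliptical directions).** *Under the assumptions of Theorem 3, $J_P\le1$, with equality if and only if $P$ has elliptical directions around $x$. For each $d\ge3$, every value in $(0,1]$ is attained by some such $P$.*

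Hence there is a continuum of different limit laws at centers of symmetry in each dimension $d\geq3$. Among them, the reference law has strictly the thinnest tail at the upper endpoint.

The formula for $J_P$ also shows why the plane is exceptional. For $d=2$, both $\mathcal R$ and the map $f\mapsto g$ are rotations by a right angle, so $J_P=\int f\,d\omega=1$ for all symmetric $P$.

## 4. Application to testing symmetry

Small values of $SD_n(x)$ are evidence against angular symmetry around $x$. Under that hypothesis,
$$T_n=1+\frac{n}{c_d}\big(2^{-d}-SD_n(x)\big)\xrightarrow{\mathcal D}Q_P .$$
The next result shows that critical values taken from $Q_0$ can be too small, and supplies safe ones.

**Theorem 5 (The rejection tail).** *Let $d\ge3$, and let $P$ have a Lebesgue density and be angularly symmetric around $x$.*

1. *We have $\lambda_1\le1/d$, and $\mathsf P(Q_P>t)\le\mathsf P(\chi^2_d>dt)$ for all $t>2$.*
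2. *The supremum of $\lambda_1$ over all such $P$ equals $1/d$ for odd $d$, and is at least $1/(d+1)$ for even $d$. In both cases it exceeds $\beta_1^2$, the value under elliptical directions.*
3. *If $\mathsf P(Q_0>t_\alpha)=\alpha$, then $\mathsf P(Q_P>t_\alpha)=\alpha^{\beta_1^2/\lambda_1+o(1)}$ as $\alpha\downarrow0$.*

For $d=3$, the exponent $\beta_1^2/\lambda_1$ can be arbitrarily close to $3/4$. For such $P$, the ratio of the true asymptotic size to the nominal level tends to infinity as $\alpha\downarrow0$. In contrast, rejecting when $T_n>2.61$ has asymptotic size at most $0.05$ for every absolutely continuous $P$ on $\mathbb R^3$ that is angularly symmetric around $x$.

Two questions remain open. We do not know the exact supremum of $\lambda_1$ for even $d$. Nor do we know whether, outside the elliptical case, the limit law determines $f$ up to a linear map.

---

# Supplementary Material

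## S.1. Proofs of the theoretical results

We take $x=0$. The event that a simplex contains the origin depends only on the directions of its vertices, so we regard $h_1$ and $h_2$ as functions on $S$ and $S^2$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences.

For real $a,b\in L^2(\omega)$, let $T_{a,b}$ be the operator on $L^2(\omega)$ given by
$$T_{a,b}\varphi(v)=b(v)\int_S\operatorname{sgn}\langle y,v\rangle\,a(y)\varphi(y)\,d\omega(y).$$
Its Hilbert–Schmidt norm is $\|a\|_2\|b\|_2$. We write $A_{f,g}=T_{\sqrt f,\sqrt g}$.

### Proof of Proposition 2

We use the sign-flipping argument of Wendel (1962). Fix $y,z\in S$ with $y\ne\pm z$. Almost surely, there is a linear relation
$$\alpha y+\alpha'z+\sum_{i=1}^{d-1}\gamma_iU_i=0,$$
which is unique up to scale and has no zero coefficient. The simplex contains the origin exactly when all coefficients have the same sign. Taking the inner product with $V$ shows that $\alpha\alpha'>0$ exactly when $V^\perp$ separates $y$ from $z$. Hence, even without symmetry,
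$$0\le h_2(y,z)\le p(y,z).\tag{S.1}$$

Now let $f$ be even. Replacing $U_i$ by $-U_i$ preserves the joint law and the hyperplane $V^\perp$, and changes the sign of $\gamma_i$ only. Therefore
$$h_2=2^{-(d-1)}p=2^{-d}(1-K).$$
The kernel $K(y,z)=\operatorname E[\operatorname{sgn}\langle y,V\rangle\operatorname{sgn}\langle z,V\rangle]$ is odd in each variable. So $h_1=SD(0;P)=2^{-d}$, and $\mu_j=-2^{-d}\lambda_j$ in (1).

The operator $A_{f,g}^*A_{f,g}$ has kernel $\sqrt{f(y)}K(y,z)\sqrt{f(z)}$. Thus
$$\lambda_j=s_j(A_{f,g})^2,\qquad\sum_j\lambda_j=1,$$
and (1) gives the stated limit.

If $f=1$, then $g=1$. By the Funk–Hecke formula, $A_{1,1}$ annihilates even spherical harmonics and multiplies those of odd degree $k$ by $(-1)^{(k-1)/2}\beta_k$; see Rubin (1999). The latter space has dimension $m_k$. ∎

### Three lemmas

**Lemma S.1.** *If $\sum_j\mu_j^2<\infty$, the law of $\sum_j\mu_j(Z_j^2-1)$ determines the non-zero $\mu_j$ with their multiplicities.*

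*Proof.* The cumulant of order $r\ge2$ is $2^{r-1}(r-1)!\sum_j\mu_j^r$. These numbers give all moments of the finite, compactly supported measure $\sum_j\mu_j^2\delta_{\mu_j}$, and so determine it. ∎

**Lemma S.2 (Busemann; Christ).** *Let $d\ge3$, and let $F\in L^{1/q}(\omega)$ be even, non-negative and non-zero. Then $\|\mathcal RF\|_d\le\|F\|_{1/q}$. Equality implies that $F(y)$ is a multiple of $\langle y,\Sigma^{-1}y\rangle^{-(d-1)/2}$ for some positive definite $\Sigma$.*

*Proof.* Put $m=d-1\ge2$. Christ (2014, Theorems 1.1 and 1.2) determines the extremizers of the Radon transform from $L^{(m+1)/m}(\mathbb R^m)$ to $L^{m+1}$ of the space of affine hyperplanes. They are exactly the non-zero multiples of $(1+\|\phi(w)\|^2)^{-m/2}$, with $\phi$ an invertible affine map.

We transfer this to the sphere by central projection. Let
$$\widetilde F(w)=(1+\|w\|^2)^{-m/2}F\!\left(\frac{(w,1)}{\sqrt{1+\|w\|^2}}\right),\qquad w\in\mathbb R^m.$$
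The Jacobian of the projection gives $\int\widetilde F^{1/q}dw=c\int F^{1/q}d\omega$.

For a unit vector $e\in\mathbb R^m$ and $s\in\mathbb R$, put $v=(e,-s)/\sqrt{1+s^2}$. The integral of $\widetilde F$ over $\{w:\langle w,e\rangle=s\}$ equals $c(1+s^2)^{-1/2}\mathcal RF(v)$, and $d\omega(v)=c(1+s^2)^{-d/2}ds\,de$. Hence $\|\mathcal RF\|_d/\|F\|_{1/q}$ is a constant multiple of Christ's ratio for $\widetilde F$.

The function $F=1$ corresponds to an extremizer and has ratio one. This proves the inequality. Homogenizing $1+\|\phi(w)\|^2$ gives a positive definite quadratic form on $\mathbb R^d$, which proves the statement about equality. ∎

The exponents $1/q$ and $d$ are conjugate, so Hölder's inequality and Lemma S.2 yield
$$J(f,g)\le\|g\|_1^q\,\|\mathcal R(f^q)\|_d\le\big(\|f\|_1\|g\|_1\big)^q.\tag{S.2}$$
Since $|s^q-t^q|\le|s-t|^q$ for $s,t\geq0$, it follows that $J$ is jointly continuous in the $L^1$ norms of its arguments.

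**Lemma S.3.** *For all real $a,b\in L^2(\omega)$ and all $j\ge1$,*
$$s_j(T_{a,b})\le C\|a\|_2\|b\|_2\,j^{-1/(2q)}.$$

*Proof.* Assume $\|a\|_2=\|b\|_2=1$. Let $\rho=b^2\omega$ and $H_y=\{v:\langle y,v\rangle>0\}$. For $y_d>0$ we can write
$$H_y=\Big\{v:\ v_d+\sum_{i<d}w_iv_i>0\Big\},\qquad w_i=y_i/y_d .$$
These are the positivity sets of an affine space of functions of dimension $d-1$. Their Vapnik–Chervonenkis (VC) dimension is therefore at most $d-1$ (Wenocur and Dudley, 1981). The same holds for $y_d<0$.

By Haussler (1995, Corollary 1), a class of VC dimension $D$ can be covered by $e(D+1)(2e/\varepsilon)^D$ balls of radius $\varepsilon\leq1$ in the metric $\rho(\cdot\,\triangle\,\cdot)$. So for every integer $N\ge C$ there are $y_1,\dots,y_N\in S$ such that each $y$ with $y_d\ne0$ satisfies
$$\rho(H_y\triangle H_{y_i})\le CN^{-1/(d-1)}$$
for some $i$. Let $i(y)$ be the first such index.

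Replace $\operatorname{sgn}\langle y,v\rangle$ by $\operatorname{sgn}\langle y_{i(y)},v\rangle$ in the kernel of $T_{a,b}$. The new operator has rank at most $N$, and its squared Hilbert–Schmidt distance from $T_{a,b}$ is at most $4CN^{-1/(d-1)}$. Consequently,
$$N\,s_{2N}(T_{a,b})^2\le\sum_{j>N}s_j(T_{a,b})^2\le4CN^{-1/(d-1)}.$$
Since $1+1/(d-1)=1/q$, this proves the claim for large $j$. The bound $s_j\le1$ covers the remaining indices. ∎

### Proof of Theorem 3

Finiteness of $J_P$ follows from (S.2). By (2), $g(v)>0$ implies $\mathcal R(f^q)(v)>0$, so $J_P>0$.

We prove that for *any* two even probability densities $f$ and $g$, not necessarily related by (2),
$$\lim_{j\to\infty}j\,s_j(A_{f,g})^{2q}=\kappa_dJ(f,g).\tag{S.3}$$

**Step 1: smooth positive densities.** Define $p$ and $K$ using a random vector $V$ with density $g$. The kernel $\sqrt{f(y)}K(y,z)\sqrt{f(z)}$ of $A_{f,g}^*A_{f,g}$ is odd in both variables. The operator thus annihilates even functions and acts on odd functions. We view the latter as sections of a Hermitian line bundle over the projective space $M=S/\{\pm1\}$, which has dimension $d-1$.

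Write $z=y\cos r+e\sin r$, where $e\in S\cap y^\perp$ and $0\leq r<\pi$. Up to a null set, the vectors $v$ whose hyperplanes separate $y$ and $z$ are
$$\pm\Big(\sqrt{1-\|t\|^2}\,(e\cos s-y\sin s)+t\Big),\qquad 0<s<r,\quad t\in B,$$
where $B$ is the unit ball of $\{y,e\}^\perp$. In these coordinates $d\omega=c\,ds\,dt$. Hence
$$p(y,z)=c\int_0^r\!\!\int_Bg\Big(\sqrt{1-\|t\|^2}\,(e\cos s-y\sin s)+t\Big)\,dt\,ds=r\,\Phi(y,e,r).$$
Differentiation under the integral, in a local smooth frame of $\{y,e\}^\perp$, shows that $\Phi$ is smooth up to $r=0$. Its value there is
$$\Phi(y,e,0)=c\int_{S\cap y^\perp}|\langle e,v\rangle|\,g(v)\,d\omega_y(v).$$

So the kernel is smooth off the diagonal of $M\times M$. Near the diagonal, use the normal coordinate $w=re\in y^\perp$. Taylor expansion in $r$ writes the kernel as a smooth function plus an asymptotic series of terms that are homogeneous in $w$ of degrees $1,2,\dots$ and smooth for $w\neq0$. The term of degree one is
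$$-c\,f(y)\int_{S\cap y^\perp}|\langle w,v\rangle|\,g(v)\,d\omega_y(v).\tag{S.4}$$
A kernel with such an expansion defines a classical pseudodifferential operator of order $-(d-1)-1=-d$. Its principal symbol is the Fourier transform of the leading term in $w$, taken away from the origin (Taylor, 2011, Chapter 7, Section 2).

Away from the origin, the Fourier transform of $w\mapsto|\langle w,v\rangle|$ is a negative multiple of the measure $\tau^{-2}d\tau$ on the line $\{\tau v\}$. We integrate this over $v$ and use polar coordinates in $y^\perp\cong\mathbb R^{d-1}$. By (S.4), the principal symbol is
$$\sigma(y,\xi)=c\,f(y)\,g(\xi/\|\xi\|)\,\|\xi\|^{-d},\qquad\xi\in y^\perp\setminus\{0\}.$$

We now use the Weyl law of Birman and Solomyak (1977); see Ponge (2023, formula (1.7) and Section 6). For a classical operator $T$ of order $-m<0$ on a Hermitian line bundle over a closed $\nu$-dimensional manifold $M$, it states that
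$$\lim_{j\to\infty}j\,s_j(T)^{\nu/m}=\frac1{\nu(2\pi)^\nu}\int_{S^*M}|\sigma|^{\nu/m}.$$
In our case $\nu/m=q$, and the cosphere bundle consists of the orthogonal pairs $(y,v)$, up to sign. This gives (S.3) with some constant that depends only on $d$.

To identify the constant, take $f=g=1$, so that $J=1$. As $k\to\infty$ through odd values,
$$\sum_{\text{odd }l\le k}m_l=\binom{k+d-1}{d-1}\sim\frac{k^{d-1}}{(d-1)!},\qquad\beta_k\sim\frac{\Gamma(d/2)}\pi\Big(\frac2k\Big)^{d/2}.$$
The $\beta_k$ are decreasing, so the constant is $\kappa_d$.

**Step 2: arbitrary densities.** Let $N(t,T)$ be the number of singular values of $T$ exceeding $t$. Then (S.3) is equivalent to $t^{2q}N(t,A_{f,g})\to\kappa_dJ(f,g)$ as $t\downarrow0$. We shall use Ky Fan's inequality,
$$N(t_1+t_2,T_1+T_2)\le N(t_1,T_1)+N(t_2,T_2).$$

Choose smooth, positive, even densities $f_\delta,g_\delta$ within $L^1$ distance $\delta^2$ of $f,g$. Their square roots are then within $L^2$ distance $\delta$ of $\sqrt f,\sqrt g$. We have
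$$A_{f,g}-A_{f_\delta,g_\delta}=T_{\sqrt f-\sqrt{f_\delta},\,\sqrt g}+T_{\sqrt{f_\delta},\,\sqrt g-\sqrt{g_\delta}} .$$
Lemma S.3 and Ky Fan's inequality give $N(t,A_{f,g}-A_{f_\delta,g_\delta})\le(C\delta/t)^{2q}$. For $\eta\in(0,1)$, Ky Fan's inequality and Step 1 now yield
$$\limsup_{t\downarrow0}t^{2q}N(t,A_{f,g})\le(1-\eta)^{-2q}\kappa_dJ(f_\delta,g_\delta)+(C\delta/\eta)^{2q},$$
$$\liminf_{t\downarrow0}t^{2q}N(t,A_{f,g})\ge(1+\eta)^{-2q}\kappa_dJ(f_\delta,g_\delta)-(C\delta/\eta)^{2q}.$$
Let $\delta\downarrow0$, using the continuity of $J$, and then let $\eta\downarrow0$. This proves (S.3), and hence the first limit in the theorem.

**Step 3: the endpoint.** We have $\lambda_j\sim(\kappa_dJ_P/j)^{1/q}$, and
$$\int_0^\infty\log(1+u^{-1/q})\,du=\frac{\pi}{\sin(\pi q)}=\frac{\pi}{\sin(\pi/d)}.$$
Comparing the sum below with the corresponding integral gives, as $s\to\infty$,
$$-\log\operatorname Ee^{-sQ_P}=\frac12\sum_j\log(1+2s\lambda_j)\sim Ls^q,\qquad L=\frac{2^{q-1}\pi\kappa_dJ_P}{\sin(\pi/d)} .$$
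By de Bruijn's Tauberian theorem (Bingham et al., 1987, Theorem 4.12.9), such a relation with $0<q<1$ implies
$$-\log\mathsf P(Q_P\le\varepsilon)\sim(1-q)\,q^{q/(1-q)}L^{1/(1-q)}\varepsilon^{-q/(1-q)} .$$
Substituting $1-q=1/d$ completes the proof. ∎

### Proof of Theorem 4

The bound $J_P\le1$ is (S.2). If $J_P=1$, then $F=f^q$ gives equality in Lemma S.2. Hence $f(y)$ is proportional to $\langle y,\Sigma^{-1}y\rangle^{-d/2}$.

Conversely, suppose that $P$ has elliptical directions. The event that a simplex contains the origin is invariant under invertible linear maps. So $SD_n(0)$ has the same law as for $f=1$. By Proposition 2 and Lemma S.1, the $\lambda_j$ are also the same. Theorem 3 then gives $J_P=J(1,1)=1$.

It remains to find the range of $J_P$. Every even density $f$ on $S$ arises from some $P$ with a Lebesgue density. The map $f\mapsto g$ is Lipschitz in $L^1$, because $V$ is generated from $d-1$ independent draws from $f$. Thus $J_P$ is a continuous function on the convex set of even densities. Its range is an interval in $(0,1]$ that contains $1$, and we need only show that its infimum is zero.

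Fix $N\geq d$ points $a_1,\dots,a_N\in S$, any $d$ of which are linearly independent. For small $\delta$, let $f$ be uniform on the union of the caps of radius $\delta$ around the points $\pm a_i$. Split $g=g_1+g_2$, where $g_1$ is the contribution of the event that $U_1,\dots,U_{d-1}$ fall in caps with distinct indices $i$. Then $\|g_2\|_1\le d^2/N$.

In the following estimates, $N$ and the $a_i$ are fixed and $\delta\downarrow0$.

- The function $g_1$ is supported within distance $O(\delta)$ of finitely many points. Hölder's inequality gives $\int g_1^q\,d\omega=O(\delta^{(d-1)(1-q)})=O(\delta^q)$.
- We have $f=O(\delta^{-(d-1)})$, and every great subsphere meets the caps in measure $O(\delta^{d-2})$. Hence $\sup\mathcal R(f^q)=O(\delta^{d-2-(d-1)q})$.

The two exponents add up to $(d-2)/d>0$. By $(g_1+g_2)^q\le g_1^q+g_2^q$ and (S.2),
$$J_P\le O\big(\delta^{(d-2)/d}\big)+(d^2/N)^q .$$
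Let $\delta\downarrow0$ and then $N\to\infty$. ∎

### Proof of Theorem 1

Statement 1 implies 2 by the linear invariance just used. Statement 2 implies 3 by Proposition 2. Assume 3, and put $\theta=SD(0;P)$.

Since $R_n$ is tight, $\operatorname{Var}h_1(U)=0$ and (1) holds. Let $G$ be the operator with kernel $h_2-\theta$ on $L^2(\mu)$, where $\mu=f\omega$. By Lemma S.1, its non-zero eigenvalues are $-2^{-d}\beta_k^2$, with multiplicities $m_k$. In particular, $G$ is of trace class and
$$\operatorname{tr}G=-2^{-d}.$$

We compute this trace in a second way. Take finite Borel partitions of $S$ with mesh tending to zero, and let $\Pi_l$ be the corresponding conditional expectations in $L^2(\mu)$. They converge strongly to the identity, so $\operatorname{tr}(\Pi_lG\Pi_l)\to\operatorname{tr}G$. Summing over the cells $E$ of positive measure in the $l$-th partition,
$$\operatorname{tr}(\Pi_lG\Pi_l)=\sum_E\frac1{\mu(E)}\int_E\!\int_Eh_2\,d\mu\,d\mu-\theta .$$
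By (S.1), the sum lies between zero and the supremum of $p(y,z)$ over pairs in a common cell. The vectors $v$ separating $y$ and $z$ form a set of $\omega$-measure $\arccos\langle y,z\rangle/\pi$, and $g$ is integrable. That supremum therefore tends to zero. Hence $\operatorname{tr}G=-\theta$, and so $\theta=2^{-d}$.

Wagner and Welzl (2001) proved that $SD(0;P)\le2^{-d}$ for absolutely continuous $P$, with equality exactly when every hyperplane through the origin bisects $P$. For such $P$, the latter property is equivalent to angular symmetry around the origin (Rousseeuw and Struyf, 2004, Theorems 1 and 2).

Proposition 2 now applies, and the $\lambda_j$ coincide with those for $f=1$. Theorem 3 gives $J_P=1$, and Theorem 4 gives statement 1. ∎

### Proof of Theorem 5

**Part 1.** Write $\psi(u_1,\dots,u_d)=\operatorname{sgn}\det(u_1,\dots,u_d)$, and let $U_0,\dots,U_d$ be independent copies of $U$. Then
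$$K(y,z)=\operatorname E\big[\psi(y,U_2,\dots,U_d)\,\psi(z,U_2,\dots,U_d)\big].$$
In the language of quantum mechanics, $K$ is the one-particle density matrix of the antisymmetric state $\psi$. The bound $\lambda_1\le1/d$ is then the Pauli bound (Coleman, 1963), whose short proof we include.

For $\varphi$ with $\operatorname E\varphi(U)^2=1$, put
$$D_i=(-1)^i\varphi(U_i)\,\psi\big((U_l)_{l\ne i}\big),\qquad i=0,\dots,d.$$
We have $\operatorname ED_i^2=1$. By antisymmetry of $\psi$, for $i\ne j$,
$$\operatorname ED_iD_j=\operatorname ED_0D_1=-\langle\varphi,K\varphi\rangle.$$
Therefore
$$0\le\operatorname E\Big(\sum_iD_i\Big)^2=(d+1)\big(1-d\,\langle\varphi,K\varphi\rangle\big),$$
and $\lambda_1\le1/d$.

Since $\sum_j\lambda_j=1$, the sequence $(\lambda_j)$ is majorized by $(1/d,\dots,1/d,0,\dots)$. For non-negative weights with sum one and $t>2$, the probability $\mathsf P(\sum_j\lambda_jZ_j^2>t)$ is non-decreasing in the majorization order. This is due to Bakirov (1995), and to Roosta-Khorasani and Székely (2015, Corollary 3) for infinite sequences. The tail bound follows.

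**Part 2.** Let $\tau$ be uniform on $(0,1)$, let $W$ be uniform on the unit ball, and let $\epsilon$ be a random sign, all independent. For $0<\delta<1$, put
$$X=\epsilon\big((1,\tau,\dots,\tau^{d-1})+\delta W\big).$$
This distribution is symmetric and has a Lebesgue density. Take $\varphi(u)=\operatorname{sgn}\langle u,e_1\rangle$, with $e_1$ the first coordinate vector, so that $\varphi(U)=\epsilon$.

All random signs cancel in $\langle\varphi,K\varphi\rangle=-\operatorname ED_0D_1$. By the Vandermonde formula and dominated convergence, as $\delta\downarrow0$ this quantity tends to
$$\operatorname E\prod_{i=2}^d\operatorname{sgn}(\tau_i-\tau_0)\operatorname{sgn}(\tau_i-\tau_1)=\operatorname E\big(1-2|\tau_0-\tau_1|\big)^{d-1}=\frac12\int_{-1}^1(1+u)u^{d-1}du .$$
The integral equals $1/d$ for odd $d$ and $1/(d+1)$ for even $d$. Together with part 1, this proves the claims about the supremum.

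For $d=3$ we have $\beta_1^2=1/4<1/3$, and for $d=4$ we have $\beta_1^2=16/(9\pi^2)<1/5$. For $d\ge5$, log-convexity of $\Gamma$ gives
$$\beta_1^2\le\frac{2}{\pi(d-1)}<\frac1{d+1}.$$

**Part 3.** We have $Q_P\ge\lambda_1Z_1^2$, and $\operatorname Ee^{sQ_P}<\infty$ for all $s<1/(2\lambda_1)$. Hence $\log\mathsf P(Q_P>t)\sim-t/(2\lambda_1)$ as $t\to\infty$. Applied to $Q_0$, this gives $t_\alpha\sim2\beta_1^2\log(1/\alpha)$. Substituting $t=t_\alpha$ proves the claim. ∎
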